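\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Training of a ReLU Gate under Label Poisoning,\\ on Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose an adversary can shift the training labels of a ReLU gate by at most $\theta$. Karmakar and Mukherjee recover the weights in this model under moment and eigenvalue conditions, with an error bound of order at least $\theta\sqrt n$ for fully attacked Gaussian data in $\R^n$. Later work gives exact recovery when each label is attacked with probability below $1/2$. We allow every label to be attacked and assume nothing about the input distribution.

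When the attack probability is at least $1/2$, an iterative algorithm with no step size recovers the weights within a factor two of the information-theoretic limit of each instance. For the outputs of the gate we remove even this factor. Fitting a gate to the labels guarantees error $2\theta$ on all but an $\epsilon$ fraction of inputs. For every fixed $c>1$ we obtain error $c\theta$ in time $n^{O(\log(1/\epsilon))}$, while $c<1$ is impossible. In $L^p$, for even $p$, we reach the optimal constant $1$ in time $n^{O(p)}$.

We also prove that efficient statistical query algorithms cannot improve the factor two for the weights, and that for the outputs they need exponents of the same order to reach any constant below two.
\end{abstract}

\section{Introduction}

Neural networks are often trained on labels whose source cannot be trusted. A basic question is how much of the distortion in those labels a training algorithm must pass on to the trained model. We study it for a single ReLU gate,
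\[
f_w(x)=\max\{0,w^\top x\},\qquad w,x\in\R^n .
\]

We use the data-poisoning model of Karmakar and Mukherjee \cite{KM}. The true gate is $f=f_{w_*}$. Inputs $x_i$ are drawn from a distribution $\D$, and each comes with a hidden coin $\alpha_i\in\{0,1\}$ that equals $1$ with probability $\beta(x_i)$. The pairs $(x_i,\alpha_i)$ are independent. The learner knows $\theta$ and receives
\[
y_i=f(x_i)+\alpha_i\xi_i,\qquad |\xi_i|\le\theta .
\]
The adversary chooses $\xi_i$ knowing $w_*$, the past and the whole current mini-batch. An algorithm that takes all its samples at once uses a single mini-batch. We write $\bar\beta=\E[\beta(x)]$.

The main theorem of \cite{KM} is stated in terms of
\begin{equation}\label{eq:constants}
\lambda=\lambda_{\min}\big(\E[\one_{f(x)>2\theta}\,xx^\top]\big),\quad
a_k=\E[\one_{f(x)>0}\norm{x}^k],\quad
\beta_1=\E[\beta(x)\one_{f(x)>0}\norm x].
\end{equation}
If $\lambda>0$ and $a_4<\infty$, their modified S.G.D.\ converges linearly, with probability $1-\delta$, to a ball around $w_*$. With the best choice of their free parameter, its radius is
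\begin{equation}\label{eq:old}
\frac{\beta_1\theta}{\lambda\sqrt\delta}.
\end{equation}
They show this to be optimal in the worst case up to a factor depending on $\D$. That factor can be large. For standard Gaussian inputs and $\beta\equiv1$, the radius \eqref{eq:old} has order at least $\theta\sqrt{n/\delta}$, although the error can in fact be driven to zero. When $\lambda=0$ the theorem gives no guarantee.

\subsection{A summary of the results}

Our results fall into four groups. None of the upper bounds restricts $\D$ or $\norm{w_*}$.

\emph{Firstly,} in Section \ref{sec:glm} we build a predictor from fixed points of the GLM-Tron. On the training inputs, its average loss against the \emph{clean} gate is essentially no larger than the loss of a shift by $\theta$. This holds simultaneously for all even convex polynomial losses of a given degree.

\emph{Secondly,} Case I of Theorem \ref{thm:main} replaces the radius \eqref{eq:old} by any radius above a quantity $\omega(0)$ determined by the instance. The algorithm is iterative and stores one weight vector. Whenever $\beta\ge1/2$, no algorithm can guarantee error below $\omega(0)/2$.

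\emph{Thirdly,} Case II shows that the outputs of the gate can be learned without amplifying the attack. For outputs above $\theta$, it also gives the optimal dependence on the attack probability, including the constant.

\emph{Lastly,} in Section \ref{sec:opt} we prove lower bounds, including one for statistical query (SQ) algorithms. For the task of predicting $f$ within $c\theta$ on all but an $\epsilon$ fraction of inputs, with $c$ fixed and $\epsilon$ small, the outcome is as follows.

\begin{center}
\begin{tabular}{l|l|l}
 & Samples, with unlimited time & Running time\\ \hline
$c<1$ & impossible & impossible\\
$1<c<2$ & $n\cdot\mathrm{poly}(1/\epsilon)$ & $n^{O(\log(1/\epsilon))}$, and $n^{\Omega(\log(1/\epsilon))}$ for SQ\\
$c\ge2$ & $O(n\log(1/\epsilon)/\epsilon)$ & $\mathrm{poly}(n,1/\epsilon)$
\end{tabular}
\end{center}

Running times are for rational data and omit a polynomial factor in the bit length.

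\subsection{Comparison to related literature}

When $\sup_x\beta(x)<1/2$ the attack is a form of Massart noise. Diakonikolas, Park and Tzamos \cite{DPT} then recover $w_*$ exactly under an anti-concentration condition, even for unbounded distortions. Streaming algorithms for this regime appear in \cite{JNR} and, for linear systems, in \cite{BCC}. Distribution-free SQ lower bounds appear in \cite{DKRS}. We do not improve on exact recovery where it is available. Those guarantees end at attack probability $1/2$, which is where our optimality statement for the weights begins.

Agnostic learning covers all attack probabilities. The algorithms of \cite{DKTZ,WZDD} give $L^2$ error $O(\theta\sqrt{\bar\beta})$ in our model, under concentration and anti-concentration or margin assumptions that enter the constant. The distribution-free algorithm of \cite{GKKT} needs unit-norm inputs and weights, and its time bound is exponential in $1/\theta$ at accuracy of order $\theta$. Our bounds do not depend on the size of the signal relative to $\theta$. The closest statistical result we know is that of Amortila, Cao and Krishnamurthy \cite{ACK}. For general function classes, they obtain error within a constant multiple of a sup-norm misspecification level. To our knowledge, no distribution-free algorithm with time polynomial in $n$ was known to reach pointwise error $c\theta$ for any $c<2$, even for fixed small $\epsilon$.

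Several tools are borrowed. That a consistent estimate is optimal within a factor two is a classical principle of set-membership estimation \cite{MV}. Algorithm \ref{alg:proj} is the sampled Kaczmarz--Motzkin method \cite{DHN}, with an update similar to passive-aggressive regression \cite{PA}. The test $y>\theta$ for recognizing active inputs comes from \cite{KM}. Case I is a short analysis of this combination. The orthogonality property in Section \ref{sec:glm} is known as multiaccuracy \cite{HKRR}, and using it to exchange labels for predictions inside a loss follows the idea of outcome indistinguishability \cite{GHKRW}. The SQ bound uses the hidden-direction method and Gaussian quadrature, as in \cite{DKS}. The main new results are Case II and Theorem \ref{thm:sq}.

\section{Re-purposing the GLM-Tron}\label{sec:glm}

Nothing in this section is random. Let $(x_i,y_i)_{i\le m}$ be any data with $|y_i-f(x_i)|\le\theta$. The weights consistent with one such example form the set
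\begin{equation}\label{eq:slab}
S(x,y)=\{w:|f_w(x)-y|\le\theta\}=
\begin{cases}
\{w:|w^\top x-y|\le\theta\}, & y>\theta,\\
\{w:w^\top x\le y+\theta\}, & y\le\theta .
\end{cases}
\end{equation}
Hence $V=\bigcap_i S(x_i,y_i)$ is a polyhedron containing $w_*$, and linear programming finds a point of it. Such a point is within $\theta$ of each label, but may be $2\theta$ away from the clean output. We use it only to locate a window of length $2\theta$ in which to predict.

The GLM-Tron \cite{KKSK} is at a fixed point exactly when its residuals are orthogonal to every feature. We use such fixed points with the activation $\clip(u)=\min\{1,\max\{0,u\}\}$ and polynomial features. Let $\mathcal P_{p-1}$ be the space of polynomials of degree at most $p-1$ on $\R^{n+1}$. Its dimension is at most $(n+2)^{p-1}$.

\begin{algorithm}[H]
\caption{GLM-Tron fixed points inside a window}\label{alg:glm}
\begin{algorithmic}[1]
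\State \textbf{Input:} the data, $\theta>0$, an even $p\ge2$ and an integer $J\ge2$. Put $\Delta=2\theta/J$.
\State Find $\hat w\in V$. Put $s(x)=\max\{\hat w^\top x-\theta,\theta\}$ and $z_i=(x_i,s(x_i))$.
\For{$j=1,\dots,J$}
\State Put $\ell_{ij}=\clip\big((\max\{y_i,\theta\}-s(x_i))/\Delta-j+1\big)$ for all $i$.
\State Find $q_j\in\mathcal P_{p-1}$ such that
\begin{equation}\label{eq:fixed}
\sum_{i=1}^m\big(\ell_{ij}-\clip(q_j(z_i))\big)P(z_i)=0\quad\text{for all }P\in\mathcal P_{p-1}.
\end{equation}
\EndFor
\State \textbf{Output:} $h(x)=s(x)+\Delta\sum_{j=1}^J\clip\big(q_j(x,s(x))\big)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fixed}
Equation \eqref{eq:fixed} has a solution, and one can be computed in time polynomial in $m$ and $(n+2)^{p}$.
\end{lemma}

Call $\Phi$ a \emph{loss of degree $p$} if it is an even convex polynomial on $\R$, of degree at most $p$, with $\Phi(0)=0$. Such a $\Phi$ is non-negative, and it is non-decreasing on $[0,\infty)$. Write $\bar f=\max\{f,\theta\}$.

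\begin{theorem}[No amplification on the training inputs]\label{thm:sample}
For every loss $\Phi$ of degree $p$, the output of Algorithm \ref{alg:glm} satisfies
\begin{align*}
\sum_{i=1}^m\Phi\big(h(x_i)-f(x_i)\big)&\le m\,\Phi(\theta+\Delta),\\
\sum_{i=1}^m\Phi\big(h(x_i)-\bar f(x_i)\big)&\le\sum_{i=1}^m\Phi\big(|y_i-f(x_i)|+\Delta\big).
\end{align*}
\end{theorem}

Both proofs are in Appendix \ref{app:A}.

\textbf{Remark.} The factor two usually comes from a triangle inequality through the labels. We avoid that step. The increments of $u\mapsto\Phi(u-w_*^\top x)$ across the window are polynomials in $(x,s(x))$. They are unknown to the algorithm, but \eqref{eq:fixed} holds for all polynomials, so the labels can be exchanged for the predictions. Raising the labels to $\theta$ deals with the kink of the ReLU: on inactive inputs, the resulting discrepancy has a favourable sign however negative $w_*^\top x$ is.

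\section{Learning a ReLU gate on any distribution under a data-poisoning attack}\label{sec:main}

We return to random inputs. For the weights we use the following algorithm. By \eqref{eq:slab}, each projection adds a multiple of one input to $w_t$, so an iteration costs $O(bn)$ arithmetic operations.

\begin{algorithm}[H]
\caption{Mini-batch projections for a ReLU gate}\label{alg:proj}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta\ge0$, a mini-batch size $b$ and any $w_1\in\R^n$.
\For{$t=1,2,\dots$}
\State Receive a fresh mini-batch $(x_i,y_i)_{i\le b}$.
\State Choose $i$ maximizing $\dist(w_t,S(x_i,y_i))$.
\State Let $w_{t+1}$ be the Euclidean projection of $w_t$ onto $S(x_i,y_i)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The guarantee involves two quantities that do not depend on the adversary's choice of the $\xi_i$.

\begin{definition}
Let $S^*(x,\alpha)=\{w:|f_w(x)-f(x)|\le(1+\alpha)\theta\}$. For $\epsilon\ge0$ and $r>0$ define
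\begin{align*}
\omega(\epsilon)&=\sup\big\{\norm{w-w_*}:\ \P[w\notin S^*(x,\alpha)]\le\epsilon\big\},\\
\mu_b(r)&=\frac1{r^2}\min_{\norm v=r}\E\Big[\max_{i\le b}\dist\big(w_*+v,S^*(x_i,\alpha_i)\big)^2\Big].
\end{align*}
\end{definition}

\begin{theorem}[Training a poisoned ReLU gate; proof in Appendix \ref{app:main}]\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $\D$, $w_*$ and $\beta$, every adversary, and all $\epsilon,\delta\in(0,1)$.

\textbf{Case I: Recovering the weights, $\theta\ge0$.}

(a) For every $r>\omega(0)$ we have $\mu_b(r)>0$. For integers $T\ge0$, Algorithm \ref{alg:proj} satisfies
\[
\P\big[\norm{w_t-w_*}\le r\text{ for all }t>T\big]\ge1-\delta
\quad\text{whenever}\quad
T\ge\frac1{\mu_b(r)}\log\frac{\norm{w_1-w_*}^2}{r^2\delta}.
\]

(b) Given $m\ge C\big(n\log(2/\epsilon)+\log(2/\delta)\big)/\epsilon$ samples, with probability at least $1-\delta$ every $\hat w\in V$ satisfies
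\[
\norm{\hat w-w_*}\le\omega(\epsilon)\qquad\text{and}\qquad\D\big(|f_{\hat w}-f|>2\theta\big)\le\epsilon .
\]

\textbf{Case II: Recovering the outputs, $\theta>0$.}

Let $p\ge2$ be even. Run Algorithm \ref{alg:glm} with $J=\lceil6^{p+1}/\epsilon\rceil$ on $m\ge C^pn^{p-1}\epsilon^{-4}\log(2/\delta)$ samples. This takes time polynomial in $m$. With probability at least $1-\delta$ there is a set $G$ with $\D(G)\ge1-\epsilon$ such that every loss $\Phi$ of degree $p$ satisfies
\begin{align}
\E_{\D}\big[\one_G\,\Phi(h-f)\big]&\le(1+\epsilon)\,\Phi(\theta),\label{eq:II1}\\
\E_{\D}\big[\one_G\,\Phi(h-\bar f)\big]&\le(\bar\beta+\epsilon)\,\Phi(\theta).\label{eq:II2}
\end{align}
If $\gamma\in(0,1)$ and $p\ge C\gamma^{-1/2}\log\frac2{\gamma\epsilon}$, then on the same event
\begin{equation}\label{eq:II3}
\D\big(|h-f|>(1+\gamma)\theta\big)\le2\epsilon .
\end{equation}
\end{theorem}

\begin{remark}
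We record some consequences and limits of Theorem \ref{thm:main}.

\textbf{(a)} \emph{Under the hypotheses of \cite{KM}.} With the constants in \eqref{eq:constants}, we show in Appendix \ref{app:compare} that
\begin{equation}\label{eq:compare}
\omega(0)\le\frac{2\theta}{\sqrt\lambda},\qquad
\mu_b(r)\ge\frac{b\lambda^2}{16\,(a_4+(b-1)a_2^2)}\quad\text{for all positive }r\ge\frac{4\theta}{\sqrt\lambda}.
\end{equation}
So we retain their rate and its dependence on $b$, up to a constant, with a radius that involves neither $\delta$ nor $\beta_1$. For rare attacks \eqref{eq:old} can be the smaller radius. However, Algorithm \ref{alg:proj} never increases the distance to $w_*$. Started from the output of their algorithm, or of any other, it attains the better of the two guarantees.

\textbf{(b)} \emph{Gaussian inputs.} Let $\D=\mathcal N(0,I)$ and $g=f_w-f$. Then $(w-w_*)^\top x=g(x)-g(-x)$. Thus $\D(|g|>2\theta)\le\epsilon$ implies $\D(|(w-w_*)^\top x|>4\theta)\le2\epsilon$. This gives $\omega(\epsilon)=O(\theta/\sqrt{\log(1/\epsilon)})$ for $\epsilon\le1/4$, and $\omega(0)=0$. Taking $\epsilon=\sqrt{n/m}$, for fixed $\delta$ and large $m/n$ we get
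\[
\norm{\hat w-w_*}=O\big(\theta/\sqrt{\log(m/n)}\big),
\]
even if every label is attacked.

\textbf{(c)} \emph{Realizable data.} For $\theta=0$, the condition $\omega(0)=0$ says only that $w_*$ is identifiable. This is strictly weaker than $\lambda>0$, as seen from $w_*=e_1$ with $x$ uniform on $\{e_1,e_2,-e_2\}\subset\R^2$.

\textbf{(d)} \emph{Dependence on the attack.} With $\Phi(u)=u^p$, inequality \eqref{eq:II2} bounds the $L^p$ error on $G$ by $(\bar\beta+\epsilon)^{1/p}\theta$. The algorithm does not need to know $\beta$.

\textbf{(e)} \emph{Limits of Case II.} The predictor $h$ is not itself a gate. The set $G$ is needed because inputs too rare to be sampled can have arbitrarily large outputs. There is also a reason for using $\bar f$ in \eqref{eq:II2}. A Boolean conjunction is a ReLU gate once a constant coordinate is added, and arbitrary Boolean labels are an attack with $\theta=1$. So \eqref{eq:II2} with $f$ in place of $\bar f$ would give a polynomial-time, distribution-free, constant-factor agnostic learner for conjunctions. We know of no such learner.
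\end{remark}

\subsection{Optimality of Theorem \ref{thm:main}}\label{sec:opt}

We begin with bounds that hold for every estimator, even one that knows $\D$ and $\beta$.

\begin{proposition}\label{prop:lower}
(a) Fix any $\D$ and $w_*$, and any $\beta$ with $\beta(x)\ge1/2$ for all $x$. Suppose $\P[w'\notin S^*(x,\alpha)]\le\epsilon$. For every estimator using $m$ samples, there is a true weight in $\{w_*,w'\}$ and an attack under which the error is at least $\norm{w'-w_*}/2$ with probability at least $(1-\epsilon)^m/2$.

(b) Let $0<\epsilon<\bar\beta\le1$. For every learner and sample size there is an instance with $\E[\beta(x)]=\bar\beta$ on which, with probability at least $1/2$, the left sides of \eqref{eq:II1} and \eqref{eq:II2} are at least $\bar\beta\Phi(\theta)$ for all $G$ with $\D(G)\ge1-\epsilon$, and $\D(|h-f|\ge\theta)\ge\bar\beta$.
\end{proposition}

With $\epsilon=0$, part (a) shows that Case I is within a factor two of the two-point lower bound at every such instance, even against estimators with unlimited data. Part (b) shows that the constants in Case II are optimal.

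The remaining factor two in Case I, and the exponent in Case II, have a common computational cause. An SQ algorithm \cite{Kearns} sees the data only by submitting functions $\phi(x,y)\in[-1,1]$ and receiving $\E[\phi(x,y)]$ up to an additive tolerance.

\begin{theorem}[The cost of a constant below two]\label{thm:sq}
Fix $\theta>0$ and $c\in(1,2)$. There is $A=A(c)>1$ such that for every integer $d\ge1$ there are $r,\epsilon_0>0$ with the following property. For all large $n$ there is a family of instances with i.i.d.\ labelled examples such that:

(a) Every instance has $\omega(\epsilon_0)\le2r$. From $O_{c,d}(n)$ samples, the centre of the smallest ball containing $V$ is within $r$ of $w_*$ with probability at least $0.9$.

(b) Let an SQ algorithm make at most $2^{n^{1/3}}$ queries of tolerance $n^{-d/8}$ and output a vector $\hat w$ and a predictor $h$. For some instance and some valid answers, with probability at least $0.9$,
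\[
\norm{\hat w-w_*}>cr\qquad\text{and}\qquad\D\big(|h-f|>c\theta\big)\ge A^{-d}.
\]
\end{theorem}

Since $d$ is arbitrary, no SQ algorithm with polynomially many queries of inverse polynomial tolerance improves the factor two in Case I.

For the outputs, pointwise error $c\theta$ off a set of mass $\epsilon$ is ruled out whenever $\epsilon<A^{-d}$. It therefore requires tolerance $n^{-\Omega(\log(1/\epsilon))}$ or more than $2^{n^{1/3}}$ queries. For $L^p$, apply the theorem with some $c'\in(c,2)$ and let $\epsilon\le A^{-d}/2$. Then $\E[\one_G|h-f|^p]\ge\frac12A^{-d}(c'\theta)^p$, which for large $p$ exceeds $(c\theta)^p$ with some $d=\Omega(p)$. Both exponents have the order obtained in Case II. These lower bounds concern SQ algorithms only; our algorithms use the samples directly.

Finally, a shortage of samples is not the obstacle for the outputs.

\begin{proposition}\label{prop:few}
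For $\gamma,\epsilon,\delta\in(0,1)$, an estimator with no limit on running time attains $\D(|h-f|>(1+\gamma)\theta)\le\epsilon$ with probability at least $1-\delta$, on every instance, from $n\cdot\mathrm{poly}(1/\epsilon,\log(2/\gamma),\log(2/\delta))$ samples.
\end{proposition}

These three statements are proved in Appendices \ref{app:lower}--\ref{app:few}.

\section{Conclusion}

A ReLU gate can be trained under bounded label poisoning with no assumption on its inputs. Under heavy attacks, simple projections recover the weights within a factor two of the limit for each instance, and efficient SQ algorithms cannot do better in general. For the outputs the factor two can be removed, at a cost whose exponent matches an SQ lower bound up to constants.

We leave open the exact dependence of that exponent on $c$ as $c\to1$, and whether Theorem \ref{thm:sq} has an analogue for all algorithms under a standard hardness assumption. We also do not determine the best efficient guarantee for the weights when $\beta$ takes values on both sides of $1/2$.

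\begin{thebibliography}{99}\small
\bibitem{KM} S. Karmakar, A. Mukherjee, Provable training of a ReLU gate with an iterative non-gradient algorithm, Neural Networks (2022). arXiv:2005.04211.
\bibitem{DPT} I. Diakonikolas, J. Park, C. Tzamos, ReLU regression with Massart noise, NeurIPS 2021.
\bibitem{JNR} H. Jeong, D. Needell, E. Rebrova, Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions, arXiv:2403.01204.
\bibitem{BCC} E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell, T. Wu, Quantile randomized Kaczmarz for streaming linear systems with Massart noise, arXiv:2608.27968.
\bibitem{DKRS} I. Diakonikolas, D. Kane, L. Ren, Y. Sun, SQ lower bounds for learning single neurons with Massart noise, NeurIPS 2022.
\bibitem{DKTZ} I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis, Learning a single neuron with adversarial label noise via gradient descent, COLT 2022.
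\bibitem{WZDD} P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas, Robustly learning a single neuron via sharpness, ICML 2023.
\bibitem{GKKT} S. Goel, V. Kanade, A. Klivans, J. Thaler, Reliably learning the ReLU in polynomial time, COLT 2017.
\bibitem{ACK} P. Amortila, T. Cao, A. Krishnamurthy, Mitigating covariate shift in misspecified regression with applications to reinforcement learning, COLT 2024.
\bibitem{MV} M. Milanese, A. Vicino, Optimal estimation theory for dynamic systems with set membership uncertainty: an overview, Automatica 27 (1991).
\bibitem{DHN} J. De Loera, J. Haddock, D. Needell, A sampling Kaczmarz--Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. 39 (2017).
\bibitem{PA} K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, Y. Singer, Online passive-aggressive algorithms, JMLR 7 (2006).
\bibitem{HKRR} \'U. H\'ebert-Johnson, M. Kim, O. Reingold, G. Rothblum, Multicalibration: calibration for the (computationally-identifiable) masses, ICML 2018.
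\bibitem{GHKRW} P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder, Loss minimization through the lens of outcome indistinguishability, ITCS 2023.
\bibitem{DKS} I. Diakonikolas, D. Kane, A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS 2017.
\bibitem{KKSK} S. Kakade, V. Kanade, O. Shamir, A. Kalai, Efficient learning of generalized linear and single index models with isotonic regression, NeurIPS 2011.
\bibitem{Kearns} M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM 45 (1998).
\bibitem{KTK} M. Kozlov, S. Tarasov, L. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980).
\bibitem{GJ} P. Goldberg, M. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995).
\bibitem{AB} M. Anthony, P. Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.
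\bibitem{Sz} B. Sz\"or\'enyi, Characterizing statistical query learning: simplified notions and proofs, ALT 2009.
\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:glm}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:fixed}}

Minimize $\frac12\sum_i\pi_i^2$ over $\pi\in[0,1]^m$, subject to $\sum_i(\ell_{ij}-\pi_i)P(z_i)=0$ for each monomial $P\in\mathcal P_{p-1}$. The feasible set is compact and contains $(\ell_{ij})_i$, so a minimizer $\pi$ exists.

The constraints are linear, so Lagrange multipliers exist. Let $q$ be the polynomial whose coefficients are the multipliers of the equality constraints. Then $\pi_i$ minimizes $\frac12u^2-u\,q(z_i)$ over $u\in[0,1]$. That is, $\pi_i=\clip(q(z_i))$, and $q$ solves \eqref{eq:fixed}.

A convex quadratic program with rational data can be solved exactly in polynomial time \cite{KTK}. Once $\pi$ is known, each condition $\clip(q(z_i))=\pi_i$ is a linear equation or inequality in $q$, so a linear program finds $q$. \qed

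\subsection{Proof of Theorem \ref{thm:sample}}

Write $s_i,h_i,f_i,\bar f_i$ for the values at $x_i$. Put $u_i=w_*^\top x_i$ and $\bar y_i=\max\{y_i,\theta\}$. Since $\hat w\in V$, we have $\hat w^\top x_i-\theta\le y_i\le\max\{\hat w^\top x_i,0\}+\theta$. Also, $y_i\le\theta$ implies $0\le f_i\le2\theta$. Hence
\begin{equation}\label{eq:window}
\theta\le s_i\le\bar y_i\le s_i+2\theta,\qquad|\bar y_i-f_i|\le\theta .
\end{equation}
In particular $\bar y_i=s_i+\Delta\sum_j\ell_{ij}$.

\textbf{Step 1: exchanging labels for predictions.}
Let $\Psi_i$ be the piecewise linear interpolant of $t\mapsto\Phi(t-u_i)$ at the points $s_i+j\Delta$, $0\le j\le J$. Its increment over the $j$th interval is $P_j(z_i)$, where
\[
P_j(x,s)=\Phi(s+j\Delta-w_*^\top x)-\Phi(s+(j-1)\Delta-w_*^\top x).
\]
The terms of degree $p$ cancel, so $P_j\in\mathcal P_{p-1}$. By convexity, $P_j(z_i)$ is non-decreasing in $j$. Among vectors $\pi\in[0,1]^J$ with a given sum, $\sum_j\pi_jP_j(z_i)$ is therefore smallest for the one of the form $(1,\dots,1,*,0,\dots,0)$. This gives
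\[
\Psi_i\Big(s_i+\Delta\sum_j\pi_j\Big)\le\Psi_i(s_i)+\sum_j\pi_jP_j(z_i),
\]
with equality for vectors of that form. The vector $(\ell_{ij})_j$ has that form. Taking $\pi_j=\clip(q_j(z_i))$ and using \eqref{eq:fixed}, we obtain
\begin{equation}\label{eq:exchange}
\sum_i\big(\Psi_i(h_i)-\Psi_i(\bar y_i)\big)\le\sum_j\sum_i\big(\clip(q_j(z_i))-\ell_{ij}\big)P_j(z_i)=0 .
\end{equation}

\textbf{Step 2: passing from $w_*^\top x$ to the gate.}
Put $E_i=\Psi_i(h_i)-\Psi_i(\bar y_i)$. We claim that
\begin{equation}\label{eq:each}
E_i\ge\Phi(h_i-f_i)-\Phi(\theta+\Delta),\qquad
E_i\ge\Phi(h_i-\bar f_i)-\Phi(|y_i-f_i|+\Delta).
\end{equation}
By convexity $\Psi_i(h_i)\ge\Phi(h_i-u_i)$, and by construction $h_i\ge\theta$.

Suppose $y_i>\theta$. Then $f_i>0$, so $u_i=f_i$, and $\bar y_i=y_i$. The value $\Psi_i(y_i)$ is an average of values at two grid points within $\Delta$ of $y_i$. Thus
\[
\Psi_i(y_i)\le\Phi(|y_i-f_i|+\Delta)\le\Phi(\theta+\Delta).
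\]
Since $h_i\ge\theta$, we also have $|h_i-\bar f_i|\le|h_i-f_i|$. Both parts of \eqref{eq:each} follow.

Suppose $y_i\le\theta$. By \eqref{eq:window}, $\bar y_i=s_i=\theta$ is a grid point, so $E_i\ge\Phi(h_i-u_i)-\Phi(\theta-u_i)$. As $h_i\ge\theta$ and $\Phi$ is convex, the function $u\mapsto\Phi(h_i-u)-\Phi(\theta-u)$ is non-increasing. We may therefore replace $u_i$ by either $f_i$ or $\bar f_i$, since both are at least $u_i$. Now $|\theta-f_i|\le\theta$ and $|\theta-\bar f_i|\le|y_i-f_i|$, which proves \eqref{eq:each}.

Summing \eqref{eq:each} over $i$ and applying \eqref{eq:exchange} proves the theorem. \qed

\section{Proofs of Section \ref{sec:main}}

We use three standard facts. The first is from \cite{GJ}; for the others see \cite{AB}. Here $C_0$ is an absolute constant.

\begin{itemize}
\item[(F1)] Suppose a family of sets has $k$ real parameters, and membership is a fixed Boolean combination of $M$ polynomial inequalities of degree at most $D$ in the point and the parameters. Then its VC dimension is at most $2k\log_2(8eDM)$.
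\item[(F2)] For a family of VC dimension $v$, take $m\ge C_0(v\log(2/\epsilon)+\log(2/\delta))/\epsilon$ i.i.d.\ points. With probability at least $1-\delta$, they meet every set of probability greater than $\epsilon$.
\item[(F3)] If instead $m\ge C_0(v+\log(2/\delta))/\eta^2$, then with probability at least $1-\delta$ the empirical frequency of every set is within $\eta$ of its probability.
\end{itemize}

We apply these only to families that do not involve the labels. The adversary's choices therefore do not affect them.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The set $S^*(x,\alpha)$ is closed and convex, because $f_w(x)$ is a continuous monotone function of $w^\top x$. Since $|y-f(x)|\le\alpha\theta$,
\begin{equation}\label{eq:contain}
w_*\in S(x,y)\subseteq S^*(x,\alpha).
\end{equation}

\textbf{Case I(a).}
The distances in the definition of $\mu_b(r)$ are at most $r$ and are $1$-Lipschitz in $v$. The expectation is therefore continuous on the sphere $\norm v=r$. If $r>\omega(0)$, each $w_*+v$ lies outside $S^*(x,\alpha)$ with positive probability, so the expectation is positive. Compactness gives $\mu_b(r)>0$.

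Put $e_t=w_t-w_*$. The projection inequality for convex sets and \eqref{eq:contain} give
\[
\norm{e_{t+1}}^2\le\norm{e_t}^2-\max_{i\le b}\dist\big(w_t,S^*(x_i,\alpha_i)\big)^2 .
\]
In particular $\norm{e_t}$ never increases. The distance to $S^*(x_i,\alpha_i)$ is a convex function vanishing at $w_*$. So if $\norm{e_t}>r$, then
\[
\dist\big(w_t,S^*(x_i,\alpha_i)\big)\ge\frac{\norm{e_t}}r\,\dist\Big(w_*+\frac{re_t}{\norm{e_t}},S^*(x_i,\alpha_i)\Big).
\]
The new pairs $(x_i,\alpha_i)$ are independent of $w_t$. Hence $X_t=\norm{e_t}^2\one_{\norm{e_t}>r}$ satisfies $\E X_{t+1}\le(1-\mu_b(r))\E X_t$. By Markov's inequality,
\[
\P[\norm{e_{T+1}}>r]\le e^{-\mu_b(r)T}\norm{e_1}^2/r^2\le\delta .
\]
Monotonicity extends the conclusion to all $t>T$.

\textbf{Case I(b).}
By (F1), the sets $\{(x,\alpha):w\notin S^*(x,\alpha)\}$, indexed by $w$, have VC dimension $O(n)$. By \eqref{eq:contain}, the set indexed by any $\hat w\in V$ contains no sample. So (F2) gives $\P[\hat w\notin S^*(x,\alpha)]\le\epsilon$ for all $\hat w\in V$, and both claims follow.

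\textbf{Case II.}
The running time follows from Lemma \ref{lem:fixed}. Put $\eta=6^{-p}\epsilon/3$, so that $\Delta\le\eta\theta$, and let
\[
G=\{x:|s(x)+\theta-f(x)|\le2\theta\}.
\]
By \eqref{eq:window}, every training input lies in $G$. Since $\theta\le s\le h\le s+2\theta$, we have $|h-\bar f|\le|h-f|\le3\theta$ on $G$.

Consider the sets $G$ and $\{x\in G:|h(x)-F(x)|>t\}$ for $F\in\{f,\bar f\}$, as $\hat w,q_1,\dots,q_J$ and $t$ vary. They have at most $n+1+J(n+2)^{p-1}$ parameters. Listing the branches of $s$, of $F$ and of the $J$ clips describes them by $O(3^J)$ polynomial inequalities of degree at most $2p$. By (F1), their VC dimension is $O(J^2(n+2)^{p-1})$.

Apply (F3) to these sets and Hoeffding's inequality to the coins. For the stated $m$, with probability at least $1-\delta$ all the empirical frequencies are accurate to $\eta$ and $\frac1m\sum_i\alpha_i\le\bar\beta+\eta$. We work on this event. In particular $\D(G)\ge1-\eta$.

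For $|u|\le3\theta$ we have $\Phi(u)=\int_0^{3\theta}\one_{|u|>t}\,\Phi'(t)\,dt$, with $\Phi'\ge0$ on this range. Hence
\[
\E_{\D}[\one_G\Phi(h-F)]\le\frac1m\sum_i\Phi\big(h(x_i)-F(x_i)\big)+\eta\,\Phi(3\theta).
\]
For $0\le u\le\theta$, convexity gives
\[
\Phi(u+\Delta)\le\Phi(u)+\Delta\Phi'(2\theta)\le\Phi(u)+\eta\,\Phi(3\theta).
\]
Let $T_p$ be the Chebyshev polynomial. A polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ is bounded at $3$ by $T_p(3)\le6^p$. So $\Phi(3\theta)\le6^p\Phi(\theta)$, and the two error terms above total at most $\frac23\epsilon\Phi(\theta)$. The first inequality of Theorem \ref{thm:sample} now gives \eqref{eq:II1}. The second gives \eqref{eq:II2}, because $\Phi(|y_i-f(x_i)|)\le\alpha_i\Phi(\theta)$ and $\eta\le\epsilon/3$.

For \eqref{eq:II3}, put $k=p/2-1$ and
\[
\Phi(\theta u)=\int_0^u(u-t)\,T_k(t)^2\,dt .
\]
This is a loss of degree $p$ with $\Phi(\theta)\le1/2$. For $t\ge1+\gamma/2$ we have $T_k(t)\ge\frac12(t+\sqrt{t^2-1})^k\ge\frac12(1+\sqrt\gamma)^k$. Therefore
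\[
\Phi((1+\gamma)\theta)\ge\frac{\gamma^2}{32}(1+\sqrt\gamma)^{2k}.
\]
By \eqref{eq:II1} and Markov's inequality, the part of $G$ where $|h-f|>(1+\gamma)\theta$ has mass at most $32\gamma^{-2}(1+\sqrt\gamma)^{-2k}$. This is at most $\epsilon$ for the stated $p$. Adding the mass outside $G$ proves \eqref{eq:II3}. \qed

\subsection{Proof of the bounds \eqref{eq:compare}}\label{app:compare}

Fix $v$ with $\norm v=r$, and put $U(x)=\one_{f(x)>2\theta}\max\{0,|v^\top x|-2\theta\}$. If $f(x)>2\theta$, every $w\in S^*(x,\alpha)$ has $f_w(x)>0$, and hence $|(w-w_*)^\top x|\le2\theta$. So
\[
\dist(w_*+v,S^*(x,\alpha))\ge U(x)/\norm x,
\]
with $0/0$ read as $0$. The triangle inequality in $L^2$ gives $(\E U^2)^{1/2}\ge r\sqrt\lambda-2\theta$. This is positive for $r>2\theta/\sqrt\lambda$, which proves the first bound.

If $r\ge4\theta/\sqrt\lambda$, then $\E U^2\ge r^2\lambda/4$. Let $M=\max_{i\le b}U(x_i)/\norm{x_i}$. Since $U(x)\le r\norm x$, we have $\sum_iU(x_i)^2\le Mr\sum_i\one_{f(x_i)>0}\norm{x_i}^2$. By Cauchy--Schwarz,
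\[
(br^2\lambda/4)^2\le\E[M^2]\;r^2\big(ba_4+b(b-1)a_2^2\big).
\]
Rearranging proves the second bound. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

(a) Let $g(x)=|f_{w'}(x)-f(x)|$. Whichever weight is the true one, the adversary acts as follows when the coin is $1$. If $g(x)\le\theta$, it reports the value of the other gate with probability $1/(2\beta(x))$. If $\theta<g(x)\le2\theta$, it reports the midpoint of the two values. In all other cases it leaves the label alone.

When $g(x)\le\theta$, the label is uniform on the two values under either truth. The two laws of one example can thus be coupled to agree except on the event $g(x)>(1+\alpha)\theta$, which has probability at most $\epsilon$. So the two samples agree with probability at least $(1-\epsilon)^m$. When they do, the common output is at distance at least $\norm{w'-w_*}/2$ from one of the two weights.

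(b) Let $n=1$. Let $x=1$ with probability $\bar\beta$ and $x=0$ otherwise, and put $\beta(x)=x$. Take $w_*\in\{\theta,3\theta\}$, and let the adversary report $2\theta$ at $x=1$. The data have the same law for both weights. For one of them, $|h(1)-w_*|\ge\theta$ with probability at least $1/2$. Here $f(1)=\bar f(1)=w_*$, and $G$ must contain $1$ because $\epsilon<\bar\beta$. \qed

\subsection{Proof of Theorem \ref{thm:sq}}

By scaling the weights and labels, assume $\theta=1$. Choose $\tau\in(0,1)$ with $2(1-\tau)^2>c(1+2\tau)$. Take $R=2\sqrt d$, $L=2R/\tau$, the mass $\nu$ and the law $\mathcal A$ from Lemma \ref{lem:moments}. With $Z$ a standard normal variable, put
\[
a=\frac{2-2\tau}L,\qquad B=\frac L\tau>4,\qquad r=\frac{1+2\tau}L,\qquad\epsilon_0=\frac\nu4\,\P[Z\ge B].
\]
Choose the width $\kappa$ in that lemma so that $a\kappa\le\tau$. None of these quantities depends on $n$.

\textbf{The instances.}
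For large $n$ there is a set $\mathcal V$ of $\lfloor e^{\sqrt n/8}\rfloor$ unit vectors in $\R^{n-1}$ with $|v^\top v'|\le n^{-1/4}$ for $v\ne v'$. Indeed, normalized random sign vectors work, by Hoeffding's inequality and a union bound.

For $v\in\mathcal V$, draw independently $t\sim\mathcal A$, a uniform sign $\zeta$, and a standard Gaussian vector $g^\perp$ in $v^\perp$. Put
\[
g=\zeta t\,v+g^\perp,\qquad x=(B,g),\qquad w_*=(1,av),\qquad y=B+\zeta(1-\tau).
\]
If $|t|\le R$ then $|at|\le\tau$. Otherwise $t\in[L,L+\kappa]$ and $at\in[2-2\tau,2-\tau]$. Hence $f(x)=B+\zeta at>2$ and
\[
|y-f(x)|=|1-\tau-at|\le1 .
\]
So an adversary with $\beta\equiv1$ can produce these examples, by drawing $y$ from its conditional law given $x$.

\textbf{Part (a).}
Suppose $u\in\R^n$ satisfies $\D(|u^\top x|>2)\le\epsilon_0$. Write $u=(u_0,u_1v+u^\perp)$ with $u^\perp\perp v$, so that
\[
u^\top x=Bu_0+\zeta tu_1+(u^\perp)^\top g^\perp .
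\]
With probability at least $\frac\nu2\P[Z\ge B]=2\epsilon_0$, we have $t\ge L$, no two of the three terms have opposite signs, and the last has size at least $B\norm{u^\perp}$. Therefore
\begin{equation}\label{eq:thin}
L|u_1|+B\big(|u_0|+\norm{u^\perp}\big)\le2 .
\end{equation}
Since $f(x)>2$, the inequality $|f_w(x)-f(x)|\le2$ implies $|(w-w_*)^\top x|\le2$. Thus \eqref{eq:thin} gives $\omega(\epsilon_0)\le2/L\le2r$.

All labels exceed $1$. By \eqref{eq:slab}, every difference $u$ of two points of $V$ has $|u^\top x_i|\le2$ on all samples. By (F1) and (F2), with $O_{c,d}(n)$ samples all these differences satisfy \eqref{eq:thin} with probability at least $0.9$. Then $V$ has length at most $2/L$ in the direction $(0,v)$, and its projection orthogonal to that direction has diameter at most $2/B$. So $V$, which contains $w_*$, lies in a ball of radius $1/L+2/B=r$.

\textbf{Part (b).}
Let $Q_0$ be the law under which $g$ is standard Gaussian and $\zeta$ is an independent uniform sign, with $x$ and $y$ defined from $(g,\zeta)$ as above. Let $1+\rho$ be the density of $\mathcal A$ with respect to $\mathcal N(0,1)$. It is bounded, so $\chi=\E\rho(Z)^2$ is finite. The instance $v$ has density $1+F_v$ with respect to $Q_0$, where $F_v=\rho(\zeta v^\top g)$.

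Expand $\rho=\sum_j\rho_jH_j$ in the orthonormal Hermite polynomials. Moment matching gives $\rho_j=0$ for $j\le d$. For standard Gaussian $g$ we have $\E[H_j(v^\top g)H_k(v'^\top g)]=\one_{j=k}(v^\top v')^j$. So for $v\ne v'$,
\begin{equation}\label{eq:corr}
|\E_{Q_0}F_vF_{v'}|=\Big|\sum_{j>d}\rho_j^2(v^\top v')^j\Big|\le\chi\,n^{-(d+1)/4}.
\end{equation}

Fix the algorithm's random bits and answer every query by its mean under $Q_0$. This yields outputs $\hat w$ and $h$ that do not depend on $v$. We now discard three groups of vectors $v$.

\emph{The queries.} Apply Lemma \ref{lem:count} with $\eta=n^{-d/8}$, which \eqref{eq:corr} permits for large $n$. Each answer is valid for all but $2\chi n^{d/4}$ instances. We discard these, at most $2^{n^{1/3}}\cdot2\chi n^{d/4}$ in total.

\emph{The weights.} Let $e$ be a unit vector whose span contains the last $n-1$ coordinates of $\hat w$. Apply Lemma \ref{lem:count} to the vectors $v$ themselves. After discarding at most $2/\tau^2$ of them we have $|e^\top v|\le\tau$, and then
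\[
\norm{\hat w-w_*}\ge\dist(av,\R e)\ge a\sqrt{1-\tau^2}\ge2(1-\tau)^2/L>cr .
\]

\emph{The predictor.} Let $\phi(g)=\one_{h(B,g)\le B}$ and $\pi=\E_{Q_0}\phi$. Let $1+\tilde\rho$ be the density of the uniform law on $[L,L+\kappa]$ with respect to $\mathcal N(0,1)$. In instance $v$, given $t\ge L$ and $\zeta=\pm1$, the vector $g$ has density $1+\tilde\rho(\pm v^\top g)$ with respect to the standard Gaussian. As $\tilde\rho$ is bounded and has mean zero, the calculation in \eqref{eq:corr} applies to it with $d=0$. Use Lemma \ref{lem:count} with $\eta=0.1$, once for each sign. After discarding $O_{c,d}(1)$ vectors,
\[
\P[h(x)\le B\mid t\ge L,\zeta=1]\ge\pi-0.1,\qquad
\P[h(x)>B\mid t\ge L,\zeta=-1]\ge1-\pi-0.1 .
\]
In both events $|h(x)-f(x)|\ge2-2\tau>c$. Each conditioning event has probability $\nu/2$. Hence $\D(|h-f|>c)\ge0.4\nu\ge A^{-d}$, with $A=320e/\tau^2$.

For every choice of random bits, the discarded vectors form an $o(1)$ fraction of $\mathcal V$. By averaging, some $v$ survives with probability at least $0.9$. On that instance, let the oracle return the $Q_0$ mean whenever this is valid, and the true mean otherwise. Whenever $v$ survives, the algorithm outputs the pair $(\hat w,h)$ analysed above. \qed

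\subsection{Proof of Proposition \ref{prop:few}}\label{app:few}

For a finite non-empty $W\subseteq V$, let $h_W=\frac12(\max_{w\in W}f_w+\min_{w\in W}f_w)$. Then $h_W(x_i)$ is the midpoint of the interval
\[
I_i=\bigcap_{w\in W}[f_w(x_i)-\theta,\,f_w(x_i)+\theta],
\]
which contains $y_i$. Start with a single point in $W$. As long as some $w\in V$ has $|h_W(x_i)-f_w(x_i)|>(1+\gamma)\theta$ for at least $\epsilon m/2$ indices $i$, add it to $W$.

At each such index, $y_i$ is more than $\gamma\theta$ from the midpoint, so $I_i$ has length greater than $2\gamma\theta$. Adding $w$ removes the midpoint from $I_i$, and so at least halves its length. The initial length is $2\theta$, so this happens at most $\lceil\log_2(1/\gamma)\rceil$ times per index. The process therefore stops with
\[
|W|\le k:=1+\big\lfloor2\lceil\log_2(1/\gamma)\rceil/\epsilon\big\rfloor .
\]

Since $w_*\in V$, the final set $\{|h_W-f|>(1+\gamma)\theta\}$ has empirical frequency below $\epsilon/2$. Sets of this form have $nk$ parameters and are described by $O(k^2)$ inequalities of degree two. By (F1) their VC dimension is $O(nk\log(2k))$. Applying (F3) with $\eta=\epsilon/2$ completes the proof. \qed

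\section{Two Estimates for the Lower Bound}

\begin{lemma}\label{lem:moments}
Let $d\ge1$ be an integer and $\tau\in(0,1)$. Put $R=2\sqrt d$, $L=2R/\tau$ and $\nu=\frac12(64e/\tau^2)^{-d}$. For all small enough $\kappa>0$ there is a law $\mathcal A$ with a bounded density, supported on $[-R,R]\cup[L,L+\kappa]$, whose moments up to order $d$ equal those of $\mathcal N(0,1)$. It puts mass $\nu$ uniformly on $[L,L+\kappa]$.
\end{lemma}

\begin{proof}
For $j\le d+1$, the roots of $H_j$ are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{j-1}$. By Gershgorin's theorem they lie in $(-R,R)$. The leading coefficient of $H_j$ is $1/\sqrt{j!}$, so $|H_j(t)|\le(2L)^j/\sqrt{j!}$ for $|t|\le L$. On this range, $K(t)=\sum_{j=0}^dH_j(t)H_j(L)$ satisfies
\[
|K(t)|\le\sum_{j=0}^d\frac{(64d/\tau^2)^j}{j!}\le(64e/\tau^2)^d=\frac1{2\nu}.
\]

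Let $t_0,\dots,t_d$ be the roots of $H_{d+1}$. Gaussian quadrature provides weights $c_i>0$ with $\sum_ic_iP(t_i)=\E P(Z)$ for all $P$ of degree at most $2d+1$. If $P$ has degree at most $d$, then
\[
\sum_ic_iK(t_i)P(t_i)=\E[K(Z)P(Z)]=P(L).
\]
So the measure with mass $\nu$ at $L$ and mass $c_i(1-\nu K(t_i))>0$ at each $t_i$ has the Gaussian moments of orders $0,\dots,d$.

Now spread each atom uniformly over the interval of length $\kappa$ to its right. Keep the mass $\nu$ fixed, and solve the $d+1$ moment equations for the other $d+1$ masses. This linear system depends continuously on $\kappa$. At $\kappa=0$ it is an invertible Vandermonde system with a positive solution. For small $\kappa$ the solution stays positive, and the intervals $[t_i,t_i+\kappa]$ stay inside $[-R,R]$.
\end{proof}

The second estimate is the standard counting argument for statistical queries \cite{Sz}.

\begin{lemma}\label{lem:count}
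Let $(F_v)$ be a finite family in a real Hilbert space with $\norm{F_v}^2\le\chi$ and $|\langle F_v,F_{v'}\rangle|\le\eta^2/2$ for $v\ne v'$. If $\norm\phi\le1$, then $|\langle\phi,F_v\rangle|>\eta$ for at most $2\chi/\eta^2$ indices $v$.
\end{lemma}

\begin{proof}
Suppose there are $k$ such indices, and let $F$ be the sum of $\operatorname{sign}(\langle\phi,F_v\rangle)F_v$ over them. Then
\[
k^2\eta^2\le\langle\phi,F\rangle^2\le\norm F^2\le k\chi+k^2\eta^2/2,
\]
which gives $k\le2\chi/\eta^2$.
\end{proof}

\end{document}
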